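# Lower bounds for branching on variables in arbitrary extended formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the size of branch-and-bound trees that hold for every formulation of a problem. The formulation may have arbitrary auxiliary continuous and integer variables, but it must not depend on the objective. The tree may depend on the objective, and it branches on variables of the formulation. For 0-1 quadratic programming in $n$ variables, every polynomial-size linear formulation needs $2^{\Omega(n/\log n)}$ leaves for some objective. Polynomial-size linear formulations also need $2^{n^{\Omega(1)}}$ leaves to certify any fixed positive fraction of the minimum cost of a perfect matching, or to bound the maximum cut within a factor $2-\varepsilon$. The last two results follow from theorems that convert a formulation with small trees into an approximate extended formulation without branching. These theorems also apply to semidefinite formulations, where they give tree-size bounds when combined with recent bounds on positive semidefinite rank.

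*Keywords:* Integer programming, extended formulations, branch-and-bound, lift-and-project

## 1 Introduction

The effort needed to solve an integer program depends on how it is formulated. Auxiliary variables can tighten the relaxation, offer new disjunctions to branch on, and make existing disjunctions more effective. Bodur, Dash and Günlük studied the last effect for the 0-1 split cuts of Balas, Ceria and Cornuéjols [1]. They showed that one round of these cuts gives the integer hull on a suitable extended formulation, which may have exponential size [4]. On the polynomial-size Lovász-Schrijver lifting, the same cuts define an operator $\tilde N$ that halves the worst-case number of rounds [3]. This raises the question of how far a compact reformulation can reduce the work done by disjunctions on variables. We answer it for branch-and-bound on several basic problems.

Earlier lower bounds are of three kinds. Bounds on tree size, such as those of Jeroslow [17], Dash [9], and Dey, Dubey and Molinaro [10], concern a given formulation. Bounds on extension complexity [7, 11, 19, 20, 24] concern all formulations but allow no branching. The closest work is that of Hildebrand, Weismantel and Zenklusen [15], Cevallos, Weltge and Zenklusen [6], and Schade, Sinha and Weltge [25], who bound the number of integer variables in a small formulation. In particular, [6] removes $q$ integer variables at the price of a small error and a size increase exponential in $q$. This gives no information once $q$ is linear in the size of the problem, as it is in the usual formulations.

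To our knowledge, no superpolynomial bound on tree size was known for all compact formulations. The difficulty is that the tree changes with the objective. Even trees of linear size can, taken together, visit exponentially many faces, so one cannot simply combine their leaves into one small linear program.

Consider a linear formulation with $s$ inequalities and $q$ branching variables, where $2\le q\le s$. Suppose that every objective has a tree with at most $T$ leaves. We prove the following lower bounds on $\log s+\log q\cdot\log T$.

| Problem | What the trees must certify | Lower bound |
|---|---|---|
| 0-1 quadratic programming, $n$ variables | the optimal value | $\Omega(n)$ |
| Perfect matching, $n$ vertices, costs in $\{0,1,2\}$ | a fixed positive fraction of the minimum cost | $\Omega((n/\log n)^{1/3})$ |
| Traveling salesman on $n$ cities; stable set in a suitable $n$-vertex graph | the optimal value | $\Omega(\sqrt n)$ |
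| Weighted maximum cut, $n$ vertices | the optimum within a factor $2-\varepsilon$, for fixed $\varepsilon>0$ | $n^{\Omega(1)}$ |

The first bound is tight up to a factor $\log\log n$ for the objectives we use. For binary branching variables, the bounds also allow $r$ rounds of $\tilde N$ at the leaves, with $r+\log T$ in place of $\log T$. They do not cover branching on arbitrary linear forms or cuts of unrestricted rank. The linear results rest on [5, 11, 12, 19], and the semidefinite versions in Section 4 use two recent preprints [18, 22].

The proofs have two steps. We first find one box that contains many solutions and lies inside a leaf for many objectives. This adapts the argument of Impagliazzo and Williams [16] that communication protocols with an NP oracle have large monochromatic rectangles. We then show that the problem remains hard on any such sets of solutions and objectives. For matching and for constraint satisfaction, we do so by recovering from them an approximate copy of an entire smaller problem.

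Section 2 defines the model. Section 3 proves the general theorems, and Section 4 applies them.

## 2 Preliminaries

Throughout, $X$ is a finite set of feasible solutions. An inequality to be proved is written $h\ge0$, where $h:X\to\mathbb R$. For a minimization problem, $h$ is the objective minus the desired lower bound. We write $[n]=\{1,\dots,n\}$ and identify subsets of $[n]$ with 0-1 vectors.

### 2.1 Extended formulations

A *formulation of $X$ of size $s$* consists of a set
$$Q=\{y\in\mathcal L: F(y)\succeq0\}$$
and a *lift* $y(x)\in Q$ of each $x\in X$. Here $\mathcal L$ is an affine subspace of a real coordinate space, and $F$ is an affine map to symmetric matrices of order $s$. The formulation is *linear* if these matrices are diagonal, and *semidefinite* in general. The first $q$ coordinates of $y$ are the *branching variables*. By padding $F$, we assume $1\le q\le s$.

Every mixed-integer formulation in the usual sense has this form, with its integer variables as the branching variables. There is no restriction on the coefficients or on the ranges of the variables.

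For a nonnegative matrix $M$, we write $\operatorname{rk}(M)$ for its nonnegative rank in the linear case and for its positive semidefinite rank in the semidefinite case. This is the least $r$ for which $M_{ax}=\langle U_a,V_x\rangle$, with $U_a,V_x$ nonnegative vectors of length $r$, or positive semidefinite matrices of order $r$, respectively. Both ranks are subadditive under sums and under partitions of the rows. The positive semidefinite rank is at most the nonnegative rank.

We use the following standard form of the factorization theorem [11, 13, 27].

**Lemma 2.1.** *Let $Q$ be a set of the above form with size $s$. Any matrix obtained by evaluating affine functions that are nonnegative on $Q$ at points of $Q$ satisfies $\operatorname{rk}\le s+1$.*

### 2.2 Branch-and-bound trees

A *box* is a set defined by non-strict upper and lower bounds on the branching variables, where bounds may be infinite. A *tree* is a rooted binary tree with a box at each node, subject to two conditions. The box of the root is the whole space. Each lift in the box of an internal node lies in the box of at least one of its two children.

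The tree *proves* $h\ge0$ if there is an affine function $\hat h$ such that

- $\hat h(y(x))=h(x)$ for all $x\in X$, and
- $\hat h\ge0$ on $Q\cap C$ for the box $C$ of every leaf.

The second condition covers pruning both by bound and by infeasibility. The definition includes integer branching ($y_j\le\beta$ or $y_j\ge\beta+1$) and branching on special ordered sets. Branching on a fixed list of linear forms is included by making each form a branching variable.

For trees with at most $T$ leaves we put
$$\Delta=\lceil\log_{3/2}T\rceil\,\ln(4q). \tag{1}$$
Our results are lower bounds on $\ln s+\Delta$.

**Remark 2.2.** Any map $\iota:X'\to X$ turns a formulation of $X$ into one of $X'$, with lifts $y(\iota(x'))$. A proof of $h\ge0$ becomes a proof of $h\circ\iota\ge0$.

In particular, let $X,X'$ be vertex sets of polytopes, and let $\operatorname{conv}(X')$ be an affine image of a face of $\operatorname{conv}(X)$. Choose $\iota(x')$ to be a vertex of that face above $x'$. A valid inequality for $X'$ extends to one for $X$ after adding a large multiple of an inequality defining the face. Hence, if all valid inequalities for $X$ have proofs with at most $T$ leaves, so do all valid inequalities for $X'$.

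### 2.3 Strengthening the leaves with 0-1 split cuts

Suppose that $Q$ is linear, the branching variables are binary with their bounds included in $Q$, and each branching fixes one variable. The relaxation $Q\cap C$ at a leaf is then a face of $Q$. One may replace it by $\tilde N^r(Q\cap C)$, which satisfies all 0-1 split cuts of rank at most $r$.

Let $SA^k$ be the level-$k$ Sherali-Adams operator. By [3, Theorem 3.10], $SA^2(P)\subseteq\tilde N(P)$. Level $2r$ is at least as strong as $r$ applications of level 2, and $SA^k$ commutes with taking faces [8]. Therefore
$$SA^{2r}(Q)\cap C=SA^{2r}(Q\cap C)\subseteq\tilde N^r(Q\cap C).$$
The lifted system for $SA^{2r}(Q)$ is a formulation of size at most $(2q)^{2r}s$ with the same branching variables. Every bound below thus applies to the strengthened trees after adding $2r\ln(2q)$ to $\ln s$.

## 3 Eliminating branching

### 3.1 Analyzing a family of trees

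We index the inequalities by a finite set $\mathcal A$. We say that a solution lies in a box if its lift does. The first lemma decides membership in one box per index, for many indices at once.

**Lemma 3.1.** *Fix probability distributions on $\mathcal A$ and on $X$, and a box $C_a$ for each $a\in\mathcal A$. There are $A\subseteq\mathcal A$ and $B\subseteq X$, each of probability at least $1/(4q)$, such that either $y(x)\in C_a$ for all $(a,x)\in A\times B$, or $y(x)\notin C_a$ for all $(a,x)\in A\times B$.*

*Proof.* Let $\xi$ range over the $2q$ functions $\pm y_1,\dots,\pm y_q$, and write
$$C_a=\{y:\xi(y)\le\beta_{a,\xi}\text{ for all }\xi\}.$$
Let $\tau_\xi$ be the largest number with $\Pr_x[\xi(y(x))\ge\tau_\xi]\ge1/(4q)$. Then $\Pr_x[\xi(y(x))>\tau_\xi]<1/(4q)$. Hence the set $B^*$ of solutions with $\xi(y(x))\le\tau_\xi$ for all $\xi$ has probability at least $1/2$.

Let $A^*$ be the set of $a$ with $\beta_{a,\xi}\ge\tau_\xi$ for all $\xi$. If $A^*$ has probability at least $1/2$, then $A^*$ and $B^*$ satisfy the first alternative. Otherwise there is a $\xi$ for which $A=\{a:\beta_{a,\xi}<\tau_\xi\}$ has probability at least $1/(4q)$. This set and $B=\{x:\xi(y(x))\ge\tau_\xi\}$ satisfy the second alternative. $\square$

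We now use the lemma to run a binary search in all the trees simultaneously.

**Theorem 3.2.** *Suppose that, in one formulation of size $s$, each inequality $h_a\ge0$, $a\in\mathcal A$, has a proof with at most $T$ leaves. For any probability distributions on $\mathcal A$ and $X$, there are $A\subseteq\mathcal A$ and $B\subseteq X$, each of probability at least $e^{-\Delta}$, such that*
$$\operatorname{rk}\big(h_a(x)\big)_{a\in A,\,x\in B}\le4s.$$

*Proof.* Start with $A=\mathcal A$ and $B=X$. In the tree of each $a\in A$ we maintain a node $r_a$ whose box contains all of $B$, and a set of *dead* nodes whose boxes contain no member of $B$. Initially $r_a$ is the root and no node is dead. A leaf in the subtree of $r_a$ is *live* if the path from $r_a$ to it has no dead node.

Every $x\in B$ lies in the box of a live leaf. Indeed, one can descend from $r_a$ through nodes whose boxes contain $x$, and none of these nodes is dead.

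One round proceeds as follows. If the tree of $a$ has $\lambda\ge2$ live leaves, choose a node $v_a$ below $r_a$ whose subtree has between $\lambda/3$ and $2\lambda/3$ of them. Such a node is found by repeatedly moving to the child with more live leaves. If $\lambda=1$, let $v_a$ be the live leaf.

Apply Lemma 3.1 to the boxes of the nodes $v_a$, using the distributions conditioned on $A$ and $B$. Replace $A$ and $B$ by the resulting sets. In the first alternative, set $r_a=v_a$. In the second, declare $v_a$ dead; this cannot happen to a tree with $\lambda=1$. Each remaining tree now has at most $\max\{1,2\lambda/3\}$ live leaves.

After $\lceil\log_{3/2}T\rceil$ rounds, every remaining tree has exactly one live leaf, and its box contains all of $B$. By (1), both $A$ and $B$ have probability at least $e^{-\Delta}$.

Let $C$ be the smallest box containing the lifts of $B$. For every $a\in A$ it is contained in the box of the live leaf, so $\hat h_a\ge0$ on $Q\cap C$. The set $Q\cap C$ does not depend on $a$ and has size at most $s+2q$. Lemma 2.1 bounds the rank by $s+2q+1\le4s$. $\square$

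### 3.2 A concentration inequality

Theorem 3.2 does not by itself contradict a bound on extension complexity, since $B$ may omit almost all solutions. To recover the missing ones we use a one-sided concentration inequality. It is of the type studied by Talagrand [26], and the proof uses Marton's coupling method [21].

Let $\Sigma$ be a finite set and $*$ an extra symbol. For $u\in(\Sigma\cup\{*\})^K$ and $z\in\Sigma^K$, let $\operatorname{dis}(u,z)$ be the number of $j$ with $u_j\notin\{*,z_j\}$.

**Lemma 3.3.** *Let $\mu$ and $\nu$ be distributions on $\Sigma\cup\{*\}$ and $\Sigma$, respectively, with $\mu(\sigma)\le\nu(\sigma)/4$ for all $\sigma\in\Sigma$. If $\mu^K(U)>0$ and $\nu^K(B)>0$, then some $u\in U$ and $z\in B$ satisfy*
$$\operatorname{dis}(u,z)\le2\ln\frac1{\mu^K(U)}+\ln\frac1{\nu^K(B)}.$$

*Proof.* We sample $u$ from $\mu^K$ conditioned on $U$, and $z$ from $\nu^K$ conditioned on $B$, one coordinate at a time. At step $j$, let $p$ be the law of $u_j$ given $u_1,\dots,u_{j-1}$, and let $p'$ be the law of $z_j$ given $z_1,\dots,z_{j-1}$. Couple the two choices so that both equal $\sigma$ with probability $\min\{p(\sigma),p'(\sigma)\}$. Coordinate $j$ then contributes to $\operatorname{dis}(u,z)$ with probability $\sum_{\sigma\in\Sigma}(p(\sigma)-p'(\sigma))^+$.

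At each $\sigma\in\Sigma$ we have
$$p\le2\mu+2(\sqrt p-\sqrt\mu)^2,\qquad 2\mu\le\nu/2\le p'+(\sqrt{p'}-\sqrt\nu)^2.$$
Consequently,
$$(p-p')^+\le2(\sqrt p-\sqrt\mu)^2+(\sqrt{p'}-\sqrt\nu)^2.$$
The relative entropy satisfies $\sum(\sqrt p-\sqrt\mu)^2\le\mathrm{KL}(p\|\mu)$. The contribution of coordinate $j$ is therefore at most $2\,\mathrm{KL}(p\|\mu)+\mathrm{KL}(p'\|\nu)$.

Take expectations and sum over $j$. By the chain rule, the two sums of relative entropies equal $\ln(1/\mu^K(U))$ and $\ln(1/\nu^K(B))$. The claimed bound thus holds in expectation, and hence for some pair. $\square$

### 3.3 Products of symmetric sets

Let $X\subseteq\mathbb R^d$ have $\ell_1$-diameter at most $D$, where $D\ge1$. Let a finite group $G$ act transitively on $X$. Let $\mathcal H$ be a finite nonempty set of affine functions that are nonnegative on $X$ and have linear coefficients in $[-1,1]$. For $h\in\mathcal H$ and $\theta\in(G\cup\{*\})^K$, define on $X^K$ the function
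$$g_{\theta,h}(z)=\sum_{j:\,\theta_j\ne*}h(\theta_j^{-1}z_j). \tag{2}$$
This is a sum of symmetric copies of one inequality, placed on different factors.

**Theorem 3.4.** *Suppose that a formulation of $X^K$ of size $s$ proves every inequality $g_{\theta,h}\ge0$ with at most $T$ leaves. Let $0<\varepsilon\le1$, put $t=3\Delta+2\ln|X|+3$, and assume $K\ge8tD/\varepsilon$. Then*
$$\operatorname{rk}\big(h(x)+\varepsilon\big)_{h\in\mathcal H,\,x\in X}\le(4s+2d+1)\big(1+2e^{\Delta}\ln|\mathcal H|\big).$$

*Proof.* We show that every nonempty $\mathcal H'\subseteq\mathcal H$ has a subset of proportion at least $e^{-\Delta}/2$ whose rows have $\operatorname{rk}\le4s+2d+1$. Removing such subsets repeatedly exhausts $\mathcal H$ in at most $1+2e^\Delta\ln|\mathcal H|$ steps, which proves the theorem.

Choose the $\theta_j$ independently, equal to $*$ with probability $3/4$ and otherwise uniform in $G$. Let $L$ be the number of entries different from $*$. As $K\ge24$, Chebyshev's inequality gives $\Pr[L\ge K/8]\ge1/2$.

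Apply Theorem 3.2 with $\theta$ conditioned on $L\ge K/8$, with $h$ independent and uniform in $\mathcal H'$, and with the uniform distribution on $X^K$. We obtain sets $A$ and $B$. Call $\theta$ *good* if $L\ge K/8$ and $(\theta,h)\in A$ for a proportion at least $e^{-\Delta}/2$ of the $h\in\mathcal H'$. By averaging, $\theta$ is good with conditional probability at least $e^{-\Delta}/2$. Its unconditional probability of being good is therefore at least $e^{-\Delta}/4$.

For $x\in X$, let $\theta x$ have entries $\theta_jx$, with $*$ wherever $\theta_j=*$. By transitivity, $\theta x$ has law $\mu^K$, where $\mu(\sigma)=1/(4|X|)$ for $\sigma\in X$. Let $U$ be the set of $u$ with $\operatorname{dis}(u,z)>t$ for all $z\in B$. Lemma 3.3, with $\nu$ uniform on $X$, gives
$$\mu^K(U)\le e^{-(t-\Delta)/2}<\frac{e^{-\Delta}}{4|X|}.$$
By a union bound over $X$, there is a good $\theta$ with $\theta x\notin U$ for every $x\in X$. Fix this $\theta$.

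For each $x$ choose $z(x)\in B$ with $\operatorname{dis}(\theta x,z(x))\le t$, and put
$$\bar x=\frac1L\sum_{j:\,\theta_j\ne*}\theta_j^{-1}z_j(x),\qquad \eta=\bar x-x.$$
At most $t$ summands differ from $x$, so $\|\eta\|_1\le tD/L\le\varepsilon$. Since $h$ is affine, $h(\bar x)=g_{\theta,h}(z(x))/L$. If $c$ is the linear part of $h$, it follows that
$$h(x)+\varepsilon=\frac{g_{\theta,h}(z(x))}{L}+(\varepsilon-\|\eta\|_1)+\sum_{i=1}^d(1-c_i)\eta_i^++\sum_{i=1}^d(1+c_i)\eta_i^-,$$
where $\eta_i^\pm\ge0$ are the positive and negative parts of $\eta_i$.

On the rows with $(\theta,h)\in A$, the first term has $\operatorname{rk}\le4s$. Each of the other $2d+1$ terms is a nonnegative function of $h$ times a nonnegative function of $x$. These rows form the required subset. $\square$

### 3.4 Constraint satisfaction problems

For constraint satisfaction, a constant-factor increase in the number of variables is enough.

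Fix a finite set $\Pi$ of Boolean predicates of arity at most $k$. A *constraint* is a predicate of $\Pi$ applied to distinct variables. An *instance* is a convex combination $\phi(x)=\sum_\gamma w_\gamma\,\gamma(x)$ of constraints. Let $\Phi_n(\alpha)$ be the set of instances on $n$ variables with $\max_x\phi(x)\le\alpha$. Constants in this subsection depend only on $\Pi$.

A set $B\subseteq\{0,1\}^m$ *shatters* $J\subseteq[m]$ if its projection to $J$ is all of $\{0,1\}^J$. Pajor's lemma [23] states that $B$ shatters at least $|B|$ sets.

**Theorem 3.5.** *Let $n\ge2$, $m\ge32n$, $\alpha\le\beta$ and $0<\varepsilon\le1$. Suppose that a formulation of $\{0,1\}^m$ of size $s$ proves $\beta-\phi\ge0$ with at most $T$ leaves for every $\phi\in\Phi_m(\alpha)$. Then*
$$\operatorname{rk}\big(\beta+\varepsilon-\phi(x)\big)_{\phi\in\Phi_n(\alpha),\,x\in\{0,1\}^n}\le s\cdot n^{O((1+\Delta)/\varepsilon)}.$$

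*Proof.* Put $t=3\Delta+3$ and $R=\lceil t/\varepsilon\rceil$. If $kR>n$, the trivial bound $2^n$ suffices, so assume $kR\le n$.

The weight vectors of $\Phi_n(\alpha)$ form a polytope of dimension $O(n^k)$ defined by $2^n+O(n^k)$ inequalities. Its vertex set $\mathcal H$ satisfies $\ln|\mathcal H|=n^{O(1)}$. All rows are convex combinations of the rows in $\mathcal H$, so it suffices to treat those.

We first ensure that no variable carries much weight. For $\phi\in\mathcal H$, let $w(i)$ be the total weight of the constraints containing variable $i$. Replace that variable by $\kappa_i=\max\{1,\lceil Rw(i)\rceil\}$ copies. Spread the weight of each constraint evenly over all choices of copies of its variables, and call the resulting instance $\phi'$. Each copy carries weight at most $1/R$.

The value of $\phi'$ at an assignment is the expected value of $\phi$ when each variable independently takes the value of a random copy. Hence $\max\phi'\le\alpha$. Also $\sum_i(\kappa_i-1)\le kR\le n$, so $\phi'$ has $n'\le2n$ variables and there are at most $(n+1)^{kR}$ possible vectors $\kappa$.

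Fix $\kappa$ and a nonempty set $\mathcal H'\subseteq\mathcal H$ of instances with this vector. Choose $I\subseteq[m]$ by including each element independently with probability $1/8$. Chebyshev's inequality gives $\Pr[|I|\ge2n]\ge1/2$. For such $I$, placing $\phi'$ on the first $n'$ elements of $I$ gives an instance in $\Phi_m(\alpha)$.

Apply Theorem 3.2 to these instances, with $I$ conditioned on $|I|\ge2n$, with $\phi$ independent and uniform in $\mathcal H'$, and with the uniform distribution on $\{0,1\}^m$. We obtain sets $A$ and $B$. Call $I$ *good* if $|I|\ge2n$ and $(I,\phi)\in A$ for a proportion at least $e^{-\Delta}/2$ of $\mathcal H'$. As in the previous proof, $I$ is good with unconditional probability at least $e^{-\Delta}/4$.

By Pajor's lemma, $B$ shatters a proportion at least $e^{-\Delta}$ of the subsets of $[m]$. Apply Lemma 3.3 to the good sets and the shattered sets, with $\Sigma=\{0,1\}$, $\mu(1)=1/8$, $\mu(*)=7/8$ and $\nu$ uniform. This yields a good $I$ and a shattered $J$ with
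$$|I\setminus J|\le2(\Delta+\ln4)+\Delta\le t.$$

Identify the variables of $\phi'$ with the first $n'$ elements of this $I$. For $x\in\{0,1\}^n$, let $x'$ give every copy of variable $i$ the value $x_i$. Since $J$ is shattered, there is $z(x)\in B$ that agrees with $x'$ on all copies lying in $J$.

Let $W$ be the set of possible constraints on the $n'$ copies that contain a variable of $I\setminus J$. Their weights $w'_\gamma$ in $\phi'$ sum to some $\omega\le t/R\le\varepsilon$. As $\phi(x)=\phi'(x')$, we have
$$\beta+\varepsilon-\phi(x)=\big[\beta-\phi'(z(x))\big]+(\varepsilon-\omega)+\sum_{\gamma\in W}w'_\gamma\big[1+\gamma(z(x))-\gamma(x')\big].$$
On the rows with $(I,\phi)\in A$, the first term has $\operatorname{rk}\le4s$. The other $O(n^k)$ terms are nonnegative matrices of rank at most one.

Remove these rows from $\mathcal H'$ and repeat, and then sum over $\kappa$. The whole matrix has
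$$\operatorname{rk}\le(n+1)^{kR}\big(1+2e^\Delta\ln|\mathcal H|\big)\big(4s+O(n^k)\big),$$
which is the claimed bound. $\square$

## 4 Applications

### 4.1 0-1 quadratic programming

Here Theorem 3.2 can be applied directly. Let $X=\{0,1\}^n$ and $\ell=\lfloor n/4\rfloor$. For $a\subseteq[n]$, put
$$h_a(x)=\Big(\sum_{i\in a}x_i-\ell\Big)^2. \tag{3}$$

We use the theorem of Frankl and Rödl [12] on forbidden intersections for two families. It gives a constant $c_0>0$ with the following property. If $n/8\le l\le3n/8$ is an integer, and $A,B\subseteq\{0,1\}^n$ satisfy $|a\cap x|\ne l$ for all $a\in A$ and $x\in B$, then $|A||B|\le4^ne^{-2c_0n}$. In particular, $A$ or $B$ has density at most $e^{-c_0n}$.

**Theorem 4.1.** *If a linear formulation of $\{0,1\}^n$ of size $s$ proves every inequality $h_a\ge0$ in (3) with at most $T$ leaves, then $\ln s+\Delta=\Omega(n)$. In particular, polynomial-size linear formulations need $T=2^{\Omega(n/\log n)}$.*

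*Proof.* Assume that $n$ is large, and take $A,B$ from Theorem 3.2 for the uniform distributions. The matrix $(h_a(x))$ on $A\times B$ is a sum of at most $4s$ nonnegative matrices of rank one. Their supports are rectangles that cover its positive entries.

On each of these rectangles $|a\cap x|\ne\ell$, so one of its sides has density at most $e^{-c_0n}$. Delete that side from $A$ or $B$. On what remains, $|a\cap x|$ always equals $\ell$, and so never equals $\ell+1$. One of the two remaining sides therefore also has density at most $e^{-c_0n}$. Hence
$$e^{-\Delta}\le(4s+1)e^{-c_0n},$$
and the result follows. $\square$

The factor $\ln(4q)$ in $\Delta$ cannot be removed from this theorem.

**Proposition 4.2.** *There is a polynomial-size linear formulation in which every inequality (3) has a proof with $2^{O(n\log\log n/\log n)}$ leaves.*

*Proof.* Split $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b=\lceil\log_2n\rceil$. Introduce a probability distribution on the assignments of each block and of each pair of blocks, with consistent marginals. This takes $O(n^24^b)$ inequalities, and it linearizes every quadratic function.

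For each subset $S$ of a block and each $j\in[b]$, introduce a binary variable equal to the probability that $|x\cap S|\ge j$. Let $S$ be the part of $a$ in one block. Branching on these variables for $j=1,2,\dots$ until one is zero makes $|x\cap S|$ deterministic, with at most $b+1$ outcomes.

Do this in every block. The tree has at most $(b+1)^{\lceil n/b\rceil}$ leaves, and at each leaf the linearization of $h_a$ equals the square of an integer. $\square$

The 0-1 split cuts on the lifting used in [3] behave very differently when their rank is unrestricted. The following induction is essentially that of Grigoriev, Hirsch and Pasechnik [14].

**Proposition 4.3.** *Every inequality (3) can be derived from the McCormick inequalities with at most $n(n+1)/2$ 0-1 split cuts.*

*Proof.* Let $a=\{1,\dots,p\}$, and let $y_{ij}$ linearize $x_ix_j$. Under the McCormick inequalities, $x_j=0$ implies $y_{ij}=0$, and $x_j=1$ implies $y_{ij}=x_i$.

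Let $f_{j,l}$ be the linearization of $(x_1+\dots+x_j-l)^2$. It equals $f_{j-1,l}$ when $x_j=0$, and $f_{j-1,l-1}$ when $x_j=1$. So $f_{j,l}\ge0$ is a 0-1 split cut once these two functions are known to be nonnegative. Starting from $f_{0,l}=l^2$, derive $f_{j,l}\ge0$ for $j=1,\dots,p$ and $\ell-(p-j)\le l\le\ell$. $\square$

Separations between cutting and branching are known for fixed formulations [2]. Here cutting on one standard formulation beats branching on all compact linear formulations.

### 4.2 Matching, traveling salesman and stable set

Let $n$ be even, and let $\delta(U)$ denote the edge cut of a vertex set $U$. For fixed $0<\sigma<1$, consider the matrix
$$\big(|M\cap\delta(U)|-\sigma\big)_{U,M}, \tag{4}$$
indexed by the odd vertex sets and the perfect matchings of $K_n$. Its nonnegative rank is $2^{\Omega(n)}$, by the extension of Rothvoss's theorem [24] due to Braun and Pokutta [5]. The preprint [22] proves the same bound for its positive semidefinite rank. Only the semidefinite cases below depend on [22].

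**Theorem 4.4.** *Fix $0<\rho\le1$, and let $m$ be even. Consider a linear or semidefinite formulation of size $s$ of the perfect matchings of $K_m$. Suppose that, for every cost vector $c$ with entries in $\{0,1,2\}$, it proves $c^Tx\ge\rho\cdot\mathrm{OPT}(c)$ with at most $T$ leaves, where $\mathrm{OPT}(c)$ is the minimum cost. Then*
$$\ln s+\Delta=\Omega\big((m/\log m)^{1/3}\big).$$

*Proof.* For even $n$, let $X$ be the set of perfect matchings of $K_n$, and let $G$ be the group of vertex permutations. The action is transitive, $X$ has diameter at most $n$, and $\ln|X|\le n\ln n$. Let $\mathcal H$ consist of the functions $x(\delta(U))-\rho$ for odd $U$. Put
$$\varepsilon=\rho/2,\qquad K=\big\lceil 8n(3n+2n\ln n+3)/\varepsilon\big\rceil.$$
Choose the largest even $n$ with $nK\le m$. Then $n=\Theta((m/\log m)^{1/3})$. We may assume $\Delta\le n$, so that $K$ satisfies the requirement of Theorem 3.4.

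Embed $X^K$ into the perfect matchings of $K_m$, using $K$ disjoint blocks of $n$ vertices and a fixed matching of the other vertices. Each function (2) is the restriction of
$$\sum_{j=1}^L x(\delta(U_j))-\rho L=c^Tx-\rho L$$
for some disjoint odd sets $U_1,\dots,U_L$. The entries of $c$ lie in $\{0,1,2\}$, and $\mathrm{OPT}(c)\ge L$. By the hypothesis and Remark 2.2, every inequality $g_{\theta,h}\ge0$ has a proof with at most $T$ leaves.

Theorem 3.4 now bounds the rank of (4), with $\sigma=\rho/2$, by
$$(4s+n^2+1)(1+2ne^\Delta).$$
That rank is $2^{\Omega(n)}$, so $\ln s+\Delta=\Omega(n)$. $\square$

A single blossom inequality has a proof with $|\delta(U)|+1$ leaves as soon as the relaxation implies $x(\delta(U))>0$: branch on the edges of the cut in turn. This is why the proof uses sums of many such inequalities.

**Corollary 4.5.** *Suppose that a formulation of size $s$ proves all valid linear inequalities of a polytope with at most $T$ leaves.*

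*(i) For linear formulations, $\ln s+\Delta=\Omega(\sqrt m)$ for the traveling salesman polytope on $m$ cities, and for the stable set polytope of a suitable $m$-vertex graph.*

*(ii) For semidefinite formulations, $\ln s+\Delta=m^{\Omega(1)}$ for the traveling salesman polytope on $m$ cities, for the stable set polytope of a suitable $m$-vertex graph, and for $\operatorname{conv}\{xx^T:x\in\{0,1\}^m\}$.*

*Proof.* We use Remark 2.2. The polytope $\operatorname{conv}\{xx^T:x\in\{0,1\}^n\}$ is an affine image of a face of a traveling salesman polytope, and of a face of a stable set polytope, each on $O(n^2)$ vertices [11]. Thus (i) follows from Theorem 4.1.

The perfect matching polytope of $K_n$ is an affine image of a face of a traveling salesman polytope on $O(n)$ cities [27]. It is a face of the stable set polytope of the line graph of $K_n$. Its vertices are also the 0-1 zeros of the nonnegative quadratic function $\sum_v(x(\delta(v))-1)^2$, which defines a face of the third polytope. Thus (ii) follows from Theorem 4.4. $\square$

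### 4.3 Maximum cut and other constraint satisfaction problems

Kothari, Meka and Raghavendra [19, Theorem 1.2 and Corollary 1.3] showed the following. For every small $\varepsilon>0$ there is $c>0$ such that no linear relaxation of size less than $2^{n^c}$ certifies the bound $1-\varepsilon$ on all maximum cut instances of value at most $1/2+\varepsilon$. The same holds for Max-3SAT with $7/8$ in place of $1/2$. By [7, Theorem 2.3], these are lower bounds on the nonnegative rank of the matrices in Theorem 3.5.

**Corollary 4.6.** *For every small $\varepsilon>0$ there is $c>0$ such that the following holds for all large $m$. Every linear formulation of maximum cut on $m$ vertices of size at most $2^{m^c}$ has an instance, with nonnegative weights of total one and optimum at most $1/2+\varepsilon$, for which proving the bound $1-\varepsilon$ needs at least $2^{m^c}$ leaves. The same holds for Max-3SAT with $7/8+\varepsilon$ in place of $1/2+\varepsilon$.*

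*Proof.* Suppose that all such instances have proofs with at most $T$ leaves. Apply Theorem 3.5 with $n=\lfloor m/32\rfloor$, $\beta=1-\varepsilon$ and error $\varepsilon/2$. The bound of [19] gives
$$\ln s+O\big((1+\Delta)\log m\big)\ge m^{c'}$$
for some $c'>0$. If $s,T\le2^{m^c}$, the left side is $O(m^{2c}\log m)$. This is a contradiction for $c<c'/2$. $\square$

Kothari and Lin [18] recently proved a nearly exponential semidefinite analogue for a class of predicates $P$. For these predicates, every semidefinite relaxation of Max-$P$ of size below $\exp(cn/\log^2n)$ has value greater than $1-\varepsilon$ on some instance with optimum at most $\rho_P+\varepsilon$. Here $\rho_P$ is the value of a random assignment, and $c>0$ depends on $P$ and $\varepsilon$.

**Corollary 4.7.** *Let $P$ be a predicate with this property, and fix a small $\varepsilon>0$. Every polynomial-size semidefinite formulation of Max-$P$ on $m$ variables has an instance with optimum at most $\rho_P+\varepsilon$ for which proving the bound $1-\varepsilon$ needs $\exp(\Omega(m/\log^4m))$ leaves.*

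*Proof.* A positive semidefinite factorization of order $r$ gives a relaxation of size $r^{O(1)}$ [20, Proposition 1.13]. Applying Theorem 3.5 as in the previous proof, we obtain
$$\ln s+O\big((1+\Delta)\log m\big)=\Omega(m/\log^2m).$$
For polynomial $s$, this gives $\Delta=\Omega(m/\log^3m)$. The claim follows from (1). $\square$

## 5 Concluding remarks

For the problems considered here, no compact formulation chosen independently of the objective makes branching on variables efficient. Theorems 3.4 and 3.5 use only the rank of a shifted slack matrix, so improved bounds for such matrices carry over directly to tree size.

The branching variables enter the bounds only through the logarithm of their number. One may therefore add any polynomial family of split directions, such as those suggested in the conclusion of [3], and the bounds for polynomial-size formulations change only by a constant factor in the exponent. Branching on arbitrary linear forms chosen after seeing the objective is not covered, because the leaves are then no longer boxes in a short common list of coordinates.

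Two further questions remain open. The first is whether every polynomial-size formulation of 0-1 quadratic programming needs $2^{\Omega(n)}$ leaves. By Proposition 4.2, this would require objectives other than (3). The second is whether some compact formulation lets every objective be solved with polynomially many 0-1 split cuts of unrestricted rank. Proposition 4.3 shows that the objectives (3) cannot rule this out.
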